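\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\LL}{\mathcal{L}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}

\title{Incremental Input-to-State Stabilization of Fully Actuated Systems with Uncertain Input Matrix on Safe Sets Diffeomorphic to $\R^n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

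\begin{abstract}
Sangeerth, Ghosh and Jagtap recently combined safety with incremental input-to-state stability ($\delta$-ISS) for fully actuated systems with a learned drift. Their theorem needs an exactly known input matrix and a star-shaped safe set, and it covers a compact part of that set. We remove these three restrictions. The safe set may be any bounded open set diffeomorphic to $\R^n$. The input matrix need only be known to a relative error below $1/2$, while the derivative of this error, the residual drift and its derivative may have known bounds of any size. We construct a bounded, static, $C^1$ feedback that makes the entire safe set forward invariant and the closed loop exponentially $\delta$-ISS on it, in a complete metric. The external input is an arbitrary measurable set-point signal with values in a prescribed compact region. The estimate also holds in the distance of the earlier work on all large sublevel sets, and on the entire safe set if their radial condition holds up to the boundary. In dimension at least two, we show that the earlier law can lose $\delta$-ISS, for all of its admissible gains, under an input-matrix error of arbitrarily small amplitude.
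\end{abstract}

\section{Introduction}

An incrementally stable system forgets its initial condition: two trajectories with the same input approach each other. Incremental input-to-state stability ($\delta$-ISS) also bounds the effect of a difference between the inputs~\cite{angeli}. It can be certified by Lyapunov functions on pairs of states or by contraction metrics~\cite{lohmiller,forni,davydov}, and enforced by feedback for several classes of known systems~\cite{zamani}.

Less is available when the dynamics are unknown. The data-driven design in~\cite{zaker} treats polynomial systems. The neural controllers in~\cite{basu} are valid on a compact set, provided that training yields a verified certificate. Gaussian process (GP) models and barrier functions give a practical version of $\delta$-ISS in~\cite{practical}. GP models of both the drift and the input matrix~\cite{castaneda,castaneda2}, and funnel control on star-shaped domains~\cite{kirchhoff}, give guarantees for single trajectories. The result closest to ours is that of Sangeerth, Ghosh and Jagtap~\cite[Theorem~5.2]{source}. They consider $\dot x=f(x)+g(x)u$ with $f$ learned and $g$ known and of full row rank. A radial condition lets them map a star-shaped safe set $S$ onto $\R^n$ by a barrier map $\chi$. They then obtain invariance and offset-free $\delta$-ISS on a compact set $\{\|\chi\|\le M\}$, with gains that depend on $M$.

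The hardest of these restrictions to remove is the knowledge of $g$. An error in the drift can be dominated by raising the gain, but an error in $g$ is multiplied by the gain. For example, the Jacobian of $\dot x=\lambda G(x)(\upsilon-x)$ contains the term $\lambda\,DG(x)(\upsilon-x)$, which has the same order in $\lambda$ as the stabilizing term $-\lambda G(x)$. A moving set-point $\upsilon$ keeps this term active forever. In contraction-based design such terms are often eliminated by requiring the input fields to be Killing fields of the metric~\cite{manchester}, which presupposes that they are known. See also~\cite{duvall} for the loss of contraction under inputs.

We do not try to cancel this term. Our feedback moves the state quickly towards a curve that joins a fixed root to the set-point, and slowly along that curve. Every fast motion is made to carry the state towards the root, where a weight in the metric is smaller. This pays for any expansion proportional to the speed. The return trip is made at a speed that is small compared with the rate of contraction. The analysis uses known tools: Finsler--Lyapunov functions~\cite{forni}, non-Euclidean matrix measures~\cite{davydov}, and the weighting of a metric by the exponential of a Lyapunov function, as in converse theorems~\cite{giesl}.

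We prove the following.
\begin{enumerate}[1)]
\item Let $S$ be bounded, open and diffeomorphic to $\R^n$. Suppose that a full-row-rank model of $g$ has relative error below $1/2$, and that the model errors have known $C^1$ bounds. Then one bounded static feedback gives invariance and $\delta$-ISS on all of $S$, in a complete metric, for set-points in a prescribed compact region (Theorem~\ref{thm:main}). The number $1/2$ is independent of the dimension, the shape of $S$ and the Lipschitz constants. The condition that $S$ be diffeomorphic to $\R^n$ is necessary.
\item The same feedback gives $\delta$-ISS in the distance of~\cite{source} on every set $\{\|\chi\|\le R\}$ with $R\ge M$. It does so on all of $S$ if the radial condition of~\cite{source} holds on $\bar S$.
\item For $n\ge2$, the law of~\cite{source} does not tolerate this class of errors. Moreover, for large Lipschitz constants, no $C^1$ static feedback gives exponential decay of that distance without overshoot for the whole class (Proposition~\ref{prop:fail}).
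\end{enumerate}

\textbf{Notations:} We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_\infty$ for the essential supremum of a signal, $A^\dagger$ for the pseudoinverse, and $\I$ for the identity. The standard basis vectors are $\ee_j$, the open ball of radius $r$ about $0$ is $\B_r$, and $t_+:=\max\{t,0\}$. The derivative in the state is $D$. For a matrix-valued $G$, $\|DG(x)\|$ is the largest norm of its derivative in a unit direction.

\section{Incremental Input-to-State Stability}\label{sec:iss}

Let $\dot x=X(x,\upsilon)$ be a closed loop on an open set $S\subset\R^n$, with $X$ of class $C^1$. Admissible inputs are the measurable signals with values in $W:=\{w\in\R^n:\|w\|\le\bar\upsilon\}$, and $x_{a\upsilon}$ is the solution starting at $a$.

\begin{definition}[\cite{angeli,zamani}]
A set $A\subseteq S$ is forward invariant if all solutions starting in $A$, under all admissible inputs, exist and stay in $A$ for $t\ge0$. The system is $\delta$-ISS on such a set with respect to a metric $\dd$ if, for some $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$,
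\[
\dd\big(x_{a\upsilon}(t),x_{a'\upsilon'}(t)\big)\le\beta\big(\dd(a,a'),t\big)+\gamma\big(\|\upsilon-\upsilon'\|_\infty\big)
\]
for all $a,a'\in A$, all admissible $\upsilon,\upsilon'$ and all $t\ge0$.
\end{definition}

We verify this property on tangent vectors. Let $|\zeta|_x$ be a family of norms, locally Lipschitz in $(x,\zeta)$. Let $\Lambda(x)\ge0$ satisfy $|\zeta|_{\tilde x}\le(1+\Lambda(x)\|\tilde x-x\|)|\zeta|_x$ for all $\zeta$ and all $\tilde x$ near $x$. The matrix measure of $|\cdot|_x$ is $m_x(A):=\lim_{h\downarrow0}(|\I+hA|_x-1)/h$, where the norm is the induced one. For $\omega\in C^1(S)$ and a vector field $X$, put
\begin{equation}\label{eq:F}
F(x,\zeta):=e^{\omega(x)}|\zeta|_x,\qquad
\LL(X):=m_x(DX)+\Lambda\|X\|+\nabla\omega^\top X .
\end{equation}
The functional $\LL$ is subadditive and positively homogeneous. The next lemma is the usual differential estimate of contraction theory.

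\begin{lemma}\label{lem:diff}
If $\dot x=X(x,\upsilon(t))$ and $\dot\zeta=DX(x,\upsilon(t))\zeta+d(t)$ with $d$ locally integrable, then for almost every $t$,
\[
\tfrac{d}{dt}F(x,\zeta)\le\LL\big(X(\cdot,\upsilon(t))\big)(x)\,F(x,\zeta)+F(x,d).
\]
\end{lemma}

\begin{proof}
Since $F$ is locally Lipschitz, $F(x(t),\zeta(t))$ is locally absolutely continuous. Almost everywhere, its derivative is the right derivative at $h=0$ of $F(x+hX,(\I+hDX)\zeta+hd)$. This expression is at most
\[
e^{\omega(x+hX)}(1+h\Lambda\|X\|)\big(|\I+hDX|_x|\zeta|_x+h|d|_x\big),
\]
with equality at $h=0$. Differentiating from the right gives the claim.
\end{proof}

\section{Problem Formulation}

\subsection{System and Model}

The plant is
\begin{equation}\label{eq:plant}
\dot x=f(x)+g(x)u,\qquad x\in S\subset\R^n,\quad u\in\R^m,\quad m\ge n,
\end{equation}
where $f$ and $g$ are both unknown and of class $C^1$ on $S$.

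\begin{assumption}\label{ass:sys}
Models $\mu$ of $f$ and $\hat g$ of $g$ are given. They are $C^1$ near $\bar S$, and $\hat g$ has full row rank on $\bar S$. The functions $G:=g\hat g^\dagger$ and $E:=f-G\mu$ satisfy
\[
\|G-\I\|\le\Delta<\tfrac12,\qquad\|DG\|\le L_G,\qquad\|E\|\le\bar E,\qquad\|DE\|\le L_E
\]
on $S$, with known constants $\Delta$, $L_G>0$, $\bar E$ and $L_E$.
\end{assumption}

No smallness is required of $L_G$, $\bar E$ or $L_E$. A known input matrix corresponds to $G=\I$ and $E=f-\mu$.

\subsection{Safe Set}

\begin{assumption}\label{ass:set}
The set $S$ is bounded and open, and $\chi:S\to\R^n$ is a $C^2$ diffeomorphism.
\end{assumption}

Following~\cite{source}, we write
\[
\psi:=\chi^{-1},\quad J:=D\chi,\quad\dd(x,x'):=\|\chi(x)-\chi(x')\|,\quad S_R:=\{x\in S:\|\chi(x)\|\le R\}.
\]
The setting of~\cite{source} is the special case in which $S=\{h>0\}$ with $h\in C^2(\R^n)$, $x_c\in S$, and
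\begin{equation}\label{eq:radial}
\chi(x)=\frac{x-x_c}{h(x)},\qquad\phi(x):=h(x)-\nabla h(x)^\top(x-x_c)>0\quad\text{on }S;
\end{equation}
see~\cite[Lemma~5.1]{source}. Assumption~\ref{ass:set} requires neither star-shapedness nor any regularity of $\partial S$. By the Riemann mapping theorem, it covers every bounded simply connected planar domain.

\subsection{Problem Statement}

A feedback can achieve $\delta$-ISS by ignoring $\upsilon$. To exclude this, we require $\upsilon$ to act as a set-point in the coordinates $\chi$. In~\cite{source} this role is played by the external input divided by the gain $\lambda$, and the first gain condition there confines it to a ball of radius less than $M$.

\begin{tcolorbox}[colback=blue!3!white,colframe=blue!40!black,boxrule=0.6pt]
\begin{problem}\label{prob}
Let Assumptions~\ref{ass:sys} and~\ref{ass:set} hold, and let $0<\bar\upsilon<M$. Find a bounded $C^1$ feedback $u=p(x,\upsilon)$ on $S\times W$ such that:
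\begin{enumerate}[(i)]
\item $S$ and all sets $S_R$, $R\ge M$, are forward invariant;
\item the closed loop is $\delta$-ISS on $S$ in a complete metric, and on each of these $S_R$ with respect to $\dd$;
\item under a constant input $w\in W$, the state approaches $\psi(w)$ to within a prescribed tolerance.
\end{enumerate}
\end{problem}
\end{tcolorbox}

\section{Gaussian Process Model}\label{sec:gp}

The design itself is deterministic. This section shows how to certify Assumption~\ref{ass:sys} from data. Let
\[
k_i(x,x')=s_i^2\exp\Big(-\sum_j\frac{(x_j-x_j')^2}{2l_{ij}^2}\Big),\qquad i=1,\dots,n,
\]
be fixed kernels on an open set $\hat S\supset\bar S$.

\begin{assumption}\label{ass:gp}
The functions $f_i,g_{i1},\dots,g_{im}$ lie in the reproducing kernel Hilbert space (RKHS) of $k_i$, and the sum of their squared norms is at most a known $B_i^2$. At fixed points $(x^{(j)},u^{(j)})\in\bar S\times\R^m$, $j=1,\dots,N$, the right-hand side of~\eqref{eq:plant} is measured with independent $\mathcal N(0,\rho_f^2\I)$ errors.
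\end{assumption}

\subsection{Amplitude of the Input-Matrix Error}

We regress the $i$-th row of~\eqref{eq:plant} with the kernel $k_i(x,x')(1+u^\top u')$, an instance of the compound kernel in~\cite{castaneda}. The row has norm at most $B_i$ in the corresponding RKHS. Its posterior mean is affine in $u$, and we denote it by $\mu_i(x)+\hat g_i(x)u$. Let $\rho_i(x,u)$ be the posterior standard deviation and $K_i$ the Gram matrix. We use the following bound from~\cite[Theorem~3.11]{abbasi}, applied to the $n$ independent rows as in~\cite[Proposition~4.3]{source}.

\begin{proposition}\label{prop:gp}
Let Assumption~\ref{ass:gp} hold, let $\epsilon\in(0,1)$, and set
\[
\Gamma_i:=B_i+\sqrt{\ln\det(\I+\rho_f^{-2}K_i)+2\ln(1/\epsilon)}.
\]
On an event $\mathcal E$ of probability at least $(1-\epsilon)^n$,
\[
|f_i(x)+g_i(x)u-\mu_i(x)-\hat g_i(x)u|\le\Gamma_i\rho_i(x,u)\qquad\text{for all }i,\ x\in\hat S,\ u\in\R^m .
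\]
\end{proposition}

If $\hat g$ has full row rank on $\bar S$, then $G-\I=(g-\hat g)\hat g^\dagger$. Taking $u=0$ and $u=\ee_l$ shows that, on $\mathcal E$,
\begin{equation}\label{eq:DeltaN}
\|G-\I\|\le\Delta_N:=\max_{x\in\bar S}\|\hat g(x)^\dagger\|\Big(\sum_{i,l}\Gamma_i^2\big(\rho_i(x,0)+\rho_i(x,\ee_l)\big)^2\Big)^{1/2}.
\end{equation}
We put $\Delta_N:=\infty$ if the rank condition fails. The number $\Delta_N$ is computable from the data.

\subsection{The Remaining Bounds}

By the reproducing property, each of $f_i,g_{i1},\dots,g_{im}$ is bounded by $s_iB_i$, and its $j$-th partial derivative is bounded by $s_iB_i/l_{ij}$. If $\Delta_N<\infty$, then $\mu$ and $\hat g^\dagger$ are known smooth functions near $\bar S$. The product rule therefore gives finite, computable values of $L_G$, $\bar E$ and $L_E$. Hence Assumption~\ref{ass:sys} holds on $\mathcal E$ whenever $\Delta_N<1/2$. The data do not have to determine any derivative accurately.

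\section{Main Result}

Let $K:=\psi(W)$ be the set of commanded states. We first construct a function $V$ whose gradient lines through $K$ reach its minimum in a thin bundle, together with coordinates along this bundle. The minimum of $V$ is the root, $Y$ measures height above it, and $\xi$ labels the lines.

\begin{lemma}\label{lem:geo}
Let Assumption~\ref{ass:set} hold, and let $0<\bar\upsilon<M$, $0<\varepsilon\le1/8$ and $r_0>0$. After a rigid motion of the $x$-coordinates, there exist $r\in(0,r_0]$, $M_1\in(3r,M)$, a continuous $V:S\to[0,\infty)$, an open set $O$ with $\B_{3r}\subset O\subset S_M$, and $C^\infty$ maps $\xi:O\to\R^{n-1}$ and $Y:O\to\R$ with the following properties.
\begin{enumerate}[(i)]
\item On $S\setminus\{0\}$, $V$ is $C^2$ and $\nabla V\ne0$. Moreover, $V=\|\chi\|$ where $\|\chi\|\ge M$, and $V<M$ elsewhere.
\item $\{V<3r\}=\B_{3r}$, and on this ball $V(x)=\|x\|$ and $(\xi(x),Y(x))=x$.
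\item On $O$, $\nabla Y\neq0$ and $\ker D\xi=\R\nabla Y$. With $\nn:=\nabla V/\|\nabla V\|$ and $\nu:=\nabla Y/\|\nabla Y\|$, we have $Y>0$ and $\|\nu-\nn\|\le2\varepsilon$ on $O\setminus\B_{3r}$.
\item $K\subset O$, and on $K$ we have $\|\xi\|<\varepsilon r$ and $0<Y<M_1$. The set $Z:=\{x\in O:\xi(x)\in\xi(K),\ 0\le Y(x)\le M_1\}$ is compact.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

A rigid motion preserves the bounds in Assumption~\ref{ass:sys}. From now on,
\[
\eta:=\tfrac12-\Delta,\qquad\theta:=1/\sqrt3,\qquad\text{so that}\quad\sqrt{1+\theta^2}=2\theta .
\]
For a unit vector $\nu$, let $P:=\I-\nu\nu^\top$ and define the norm
\begin{equation}\label{eq:norm}
|\zeta|_\nu:=\|P\zeta\|+\theta|\nu^\top\zeta|,\qquad\text{which satisfies}\quad\theta\|\zeta\|\le|\zeta|_\nu\le2\theta\|\zeta\|.
\end{equation}
In this norm, contraction survives multiplication by $G$ however different the rates along and across $\nu$ are.

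\begin{lemma}\label{lem:norm}
Let $\|G-\I\|\le\Delta<1/2$, $\|\mathbf a\|\le\theta$ and $b\ge0$. The matrix $A:=-G\big[(\I+\nu\mathbf a^\top)P+b\nu\nu^\top\big]$ has measure at most $-\eta\min\{1,b\}$ for the norm $|\cdot|_\nu$.
\end{lemma}

\begin{proof}
Write $\zeta=\zeta_1+t\nu$ with $\zeta_1\perp\nu$. Then
\[
(\I+hA)\zeta=(1-h)\zeta_1+(1-hb)t\nu-h(\mathbf a^\top\zeta_1)\nu-h(G-\I)\big(\zeta_1+(\mathbf a^\top\zeta_1)\nu+bt\nu\big),
\]
and $\|\zeta_1+(\mathbf a^\top\zeta_1)\nu\|\le2\theta\|\zeta_1\|$. For small $h>0$, \eqref{eq:norm} gives
\[
|(\I+hA)\zeta|_\nu\le|\zeta|_\nu-h(1-\theta^2-4\theta^2\Delta)\|\zeta_1\|-hb(1-2\Delta)\theta|t|.
\]
The two factors in parentheses equal $4\eta/3$ and $2\eta$.
\end{proof}

We now define the feedback. Apply Lemma~\ref{lem:geo} with
\begin{equation}\label{eq:choice}
\varepsilon:=\eta/4,\qquad r_0:=\eta^2/(64L_G).
\end{equation}
Fix a smooth $\varphi:S\to[0,1]$ with compact support in $O$, equal to $1$ on an open neighbourhood $U$ of $Z\cup\bar\B_{2r}$. For $x\in O$, $w\in W$ and a parameter $\tau\in(0,1]$, put
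\begin{gather*}
\ell:=D\xi(x)^\dagger\big(\xi(x)-\xi(\psi(w))\big),\qquad k:=\frac{Y(\psi(w))}{M_1-Y(\psi(w))},\qquad\sigma(t):=\tau\ln(1+e^{t/\tau}),\\
b:=\|\nabla Y\|\big(\sigma'(-Y)+k\,\sigma'(k(Y-M_1))\big),\qquad\hat b:=\min\{1,b\}.
\end{gather*}
The vector $\ell$ is orthogonal to $\nu$, and it is zero if $n=1$. Let $b_{\min}>0$ be the minimum of $\hat b$ on $\operatorname{supp}\varphi\times W$, and let $s:=\tau b_{\min}$. Define
\begin{align}
v_0&:=-\ell+\Big[\sigma(-Y)-\sigma\big(k(Y-M_1)\big)-\theta\big(\sqrt{\|\ell\|^2+s^2}-s\big)\Big]\nu,\label{eq:v0}\\
v(x,w)&:=\varphi v_0-(1-\varphi)\nn .\label{eq:v}
\end{align}
The term $-\ell$ steers towards the line through $\psi(w)$, and the two terms with $\sigma$ steer along it. The last term in~\eqref{eq:v0} couples lateral motion to motion towards the root. The field $v$ is bounded and $C^1$ on $S\times W$. By the choice of $k$, we have $v(\psi(w),w)=0$.

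\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:set} hold, and fix $0<\bar\upsilon<M$, $\Delta\in[0,1/2)$ and $L_G>0$. For every sufficiently small $\tau$, there are constants $\kappa,c>0$, constants $c_R$ for $R\ge M$, and a complete metric $\dd_*$ on $S$, with
\begin{equation}\label{eq:compare}
\dd\le\dd_*\ \text{ on }S,\qquad\dd_*\le c_R\,\dd\ \text{ on }S_R,
\end{equation}
such that the following holds. For every system satisfying Assumption~\ref{ass:sys} with these $\Delta$ and $L_G$, and every gain
\begin{equation}\label{eq:gain}
\lambda>c\,(\bar E+L_E),
\end{equation}
the bounded $C^1$ feedback
\begin{equation}\label{eq:law}
u=\hat g(x)^\dagger\big[\lambda\,v(x,\upsilon)-\mu(x)\big]
\end{equation}
has these properties.
\begin{enumerate}[(i)]
\item The set $S$ and every $S_R$ with $R\ge M$ are forward invariant.
\item For all $a,a'\in S$, all admissible $\upsilon,\upsilon'$ and all $t\ge0$,
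\begin{equation}\label{eq:main}
\dd_*\big(x_{a\upsilon}(t),x_{a'\upsilon'}(t)\big)\le e^{-\kappa\lambda t}\dd_*(a,a')+c\,\|\upsilon-\upsilon'\|_\infty .
\end{equation}
Consequently, for $R\ge M$ and $a,a'\in S_R$,
\begin{equation}\label{eq:maind}
\dd\big(x_{a\upsilon}(t),x_{a'\upsilon'}(t)\big)\le c_R\,e^{-\kappa\lambda t}\dd(a,a')+c\,\|\upsilon-\upsilon'\|_\infty .
\end{equation}
\item For every $a\in S$ and every constant input $w\in W$,
\[
\dd_*\big(x_{aw}(t),\psi(w)\big)\le e^{-\kappa\lambda t}\dd_*\big(a,\psi(w)\big)+c\bar E/\lambda .
\]
\item If $\chi$ is the map~\eqref{eq:radial} and $\phi>0$ on $\bar S$, then~\eqref{eq:maind} holds for all $a,a'\in S$, with a single constant, which may depend on $\lambda$, in place of $c_R$.
\end{enumerate}
In particular, \eqref{eq:law} solves Problem~\ref{prob} for all large $\lambda$.
\end{theorem}

\begin{proof}
The closed loop is $\dot x=X:=E+\lambda Gv$. In Steps~1--3, $C$ denotes constants independent of $\tau$, of $w$ and of the particular plant.

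\emph{Step 1: a limit field.} Let
\[
q_0:=-\ell+\big[(-Y)_+-k(Y-M_1)_+-\theta\|\ell\|\big]\nu,\qquad q:=\varphi q_0-(1-\varphi)\nn .
\]
These fields are continuous and independent of $\tau$. For all real $t$,
\[
0\le\sigma(t)-t_+=\tau\ln(1+e^{-|t|/\tau})\le\tau e^{-|t|/\tau}\le2\tau\sigma'(t).
\]
Also $\big|\sqrt{\|\ell\|^2+s^2}-s-\|\ell\|\big|\le s$. On $\operatorname{supp}\varphi\times W$, both $k$ and $\|\nabla Y\|$ lie between positive constants, and $0<\sigma'<1$. Thus $b\le C\hat b$ there, and
\begin{equation}\label{eq:vq}
\|v-q\|\le C\tau\hat b\ \text{ on }\operatorname{supp}\varphi,\qquad v=q\ \text{ elsewhere}.
\end{equation}

\emph{Step 2: the limit field points towards the root.} Where $Y\ge0$, we have $q_0=-\ell-t\nu$ with $t\ge\theta\|\ell\|$, and therefore
\begin{equation}\label{eq:nucone}
\nu^\top q_0\le-\tfrac12\|q_0\|.
\end{equation}
We claim that
\begin{equation}\label{eq:cone}
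\nn^\top q_0\le-\big(\tfrac12-2\varepsilon\big)\|q_0\|\qquad\text{on }O\setminus\B_r .
\end{equation}
Outside $\B_{3r}$ this follows from~\eqref{eq:nucone} and Lemma~\ref{lem:geo}(iii). Let $r\le\|x\|<3r$, and identify $\R^{n-1}$ with $\{x_n=0\}$. Then $\nn=x/\|x\|$, $\nu=\ee_n$, $Y=x_n<M_1$ and $\|\ell-\xi(x)\|<\varepsilon r$.

If $x_n\ge0$, then $q_0=-\ell-\theta\|\ell\|\ee_n$ has norm $2\theta\|\ell\|$. Moreover, $\xi(x)^\top\ell\ge\|\ell\|(\|\ell\|-\varepsilon r)\ge\|\ell\|(\|\xi(x)\|-2\varepsilon r)$. Hence
\[
-\nn^\top q_0\ge\|\ell\|\,\frac{\|\xi(x)\|+\theta x_n-2\varepsilon r}{\|x\|}\ge(\theta-2\varepsilon)\|\ell\|\ge\big(\tfrac12-2\varepsilon\big)\|q_0\|.
\]
If $x_n<0$, then $q_0=-\tilde x-\theta\|\ell\|\ee_n$ with $\tilde x:=\ell+x_n\ee_n$. The angle between $q_0$ and $-\tilde x$ is at most $\arcsin\theta<\pi/3$. Since $\|\tilde x-x\|<\varepsilon r$, the unit vector along $\tilde x$ is within $2\varepsilon$ of $\nn$. This proves~\eqref{eq:cone}.

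Now $\frac12-2\varepsilon=\Delta+\frac\eta2$, so on $S\setminus\B_r$ we obtain $\nn^\top q\le-(\Delta+\frac\eta2)(\varphi\|q_0\|+1-\varphi)$. This has two consequences. First,
\begin{equation}\label{eq:inward}
\nn^\top Gq\le-\tfrac\eta2\|q\|\qquad\text{on }S\setminus\B_r .
\end{equation}
Second, $q$ can vanish outside $\B_r$ only where $\varphi=1$ and $q_0=0$. Such points lie in $Z\subset U$. By compactness,
\begin{equation}\label{eq:qmin}
\|q\|\ge q_{\min}>0\qquad\text{on }(S_M\setminus U)\times W .
\end{equation}

\emph{Step 3: the Jacobian.} Use the norms $|\zeta|_x:=\varphi(x)|\zeta|_{\nu(x)}+(1-\varphi(x))\|\zeta\|$. They satisfy the bounds in~\eqref{eq:norm}, so $m_x(A)\le2\|A\|$. The function $\Lambda$ of Section~\ref{sec:iss} can be taken bounded, and zero on $\bar\B_{2r}$ and outside $S_M$.

With $\mathbf a:=\theta\ell/\sqrt{\|\ell\|^2+s^2}$, differentiation of~\eqref{eq:v0} gives
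\[
Dv_0=-(\I+\nu\mathbf a^\top)D\ell-b\nu\nu^\top+(\nu^\top v_0)D\nu .
\]
In particular, $\|v\|+\|Dv\|\le C$ on $S_M$. Since $D\xi^\dagger D\xi=P$ and $\xi(x)-\xi(\psi(w))=D\xi\,\ell$, we have $\|D\ell-P\|\le C\|\ell\|\le C\|v_0\|$ on $\operatorname{supp}\varphi$. Thus, on $U$,
\[
Dv=-\big[(\I+\nu\mathbf a^\top)P+b\nu\nu^\top\big]+\mathcal R,\qquad\|\mathcal R\|\le C\|v\|,
\]
and $\mathcal R=0$ on $\bar\B_{2r}$ by Lemma~\ref{lem:geo}(ii). Also $\|D(Gv)-GDv\|\le L_G\|v\|$.

Take the weight
\[
\omega(x):=\omega_0x_n+\omega_1(V(x)),\qquad\omega_0:=2L_G/\eta,
\]
where $\omega_1$ is smooth, nondecreasing and constant on $[0,r]$. Then $\nabla\omega=\omega_0\ee_n+T\nn$, where $T:=\omega_1'(V)\|\nabla V\|\ge0$ vanishes on $\B_r$. By Lemma~\ref{lem:norm}, there is a constant $C_*$, independent of $\tau$, $\omega_1$, $w$ and the plant, such that
\begin{equation}\label{eq:three}
\LL(Gv)\le T\,\nn^\top Gv+
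\begin{cases}
-\eta\hat b+2L_G\|v\|+\omega_0\,\ee_n^\top Gv&\text{on }\bar\B_{2r},\\
-\eta\hat b+C_*\|v\|&\text{on }U\setminus\bar\B_{2r},\\
C_*&\text{on }S_M\setminus U .
\end{cases}
\end{equation}

\emph{Step 4: choice of $\omega_1$, then of $\tau$.} The sublevel sets of $V$ are compact, and $\nabla V\neq0$ away from $0$. We can therefore choose $\omega_1(0)$ and $\omega_1'$ so large that
\begin{align}
\tfrac\eta2T&\ge C_*+(C_*+2)/q_{\min}&&\text{on }S_M\setminus\B_{2r},\label{eq:w1}\\
\tfrac14T&\ge2+L_G+2\|D\nn\|+2\omega_0&&\text{on }S\setminus S_M,\label{eq:w2}\\
F(x,\zeta)&\ge\|J(x)\zeta\|&&\text{on }S\times\R^n.\label{eq:w3}
\end{align}
This choice does not involve $\tau$. Replace $v$ by $q$ on the right-hand side of~\eqref{eq:three}. By~\eqref{eq:vq}, this changes it only on $\operatorname{supp}\varphi$, and by at most $C'\tau\hat b$, with $C'$ independent of $\tau$. We bound the resulting expression in four regions. In each of them $T\nn^\top Gq\le-\frac\eta2T\|q\|$, by~\eqref{eq:inward}.
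\begin{itemize}
\item On $\bar\B_{2r}\cap\{x_n\ge0\}$, \eqref{eq:nucone} gives $\omega_0\ee_n^\top Gq\le-\omega_0\eta\|q\|=-2L_G\|q\|$. The expression is at most $-\eta\hat b$.
\item On $\bar\B_{2r}\cap\{x_n<0\}$, we have $\hat b\ge1/2$ and $\|q\|\le(1+\theta)(2+\varepsilon)r\le4r$. By~\eqref{eq:choice}, $(2L_G+\frac32\omega_0)\|q\|\le16L_Gr/\eta\le\eta/4$. The expression is at most $-\eta\hat b/2$.
\item On $U\setminus\bar\B_{2r}$, it is at most $-\eta\hat b$, by~\eqref{eq:w1}.
\item On $S_M\setminus U$, it is at most $-2$, by~\eqref{eq:qmin} and~\eqref{eq:w1}.
\end{itemize}
Fix any $\tau\in(0,1]$ with $C'\tau\le\eta/4$, and set $\kappa:=\eta b_{\min}/8$. Then $\LL(Gv)\le-2\kappa$ on $S_M\times W$.

On $S_M$ we also have $\LL(E)\le2L_E+\bar E\sup_{S_M}(\Lambda+\|\nabla\omega\|)$. If $c\ge4$ is large enough, \eqref{eq:gain} gives $\LL(E)\le\kappa\lambda$, and so $\LL(X)\le-\kappa\lambda$ on $S_M$. Where $V\ge M$, we have $v=-\nn$ and
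\begin{equation}\label{eq:inv}
\nn^\top X\le\bar E-\lambda(1-\Delta)\le-\lambda/4 .
\end{equation}
Hence, outside $S_M$, \eqref{eq:w2} gives
\[
\LL(X)\le\lambda\big(1+L_G+2\|D\nn\|+2\omega_0-\tfrac14T\big)\le-\lambda .
\]
Since $\kappa\le1$, we have shown that
\begin{equation}\label{eq:contract}
\LL\big(X(\cdot,w)\big)\le-\kappa\lambda\qquad\text{on }S,\text{ for all }w\in W .
\end{equation}

\emph{Step 5: proof of (i)--(iii).} By~\eqref{eq:inv}, $V$ decreases wherever $V\ge M$. The compact sets $S_R=\{V\le R\}$, $R\ge M$, are therefore forward invariant, and so is their union $S$.

Let $\dd_*(a,a')$ be the infimum of the $F$-lengths of piecewise $C^1$ paths in $S$ from $a$ to $a'$. By~\eqref{eq:w3}, $\dd\le\dd_*$. Using the images under $\psi$ of straight segments gives $\dd_*\le c_R\dd$ on $S_R$. This proves~\eqref{eq:compare}. A $\dd_*$-Cauchy sequence lies in some $S_R$ and converges for $\dd$, hence for $\dd_*$. So $\dd_*$ is complete.

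Let $a(\varsigma)$, $\varsigma\in[0,1]$, be such a path. Let $x(t,\varsigma)$ be the solution from $a(\varsigma)$ under the admissible input $(1-\varsigma)\upsilon+\varsigma\upsilon'$. Its derivative $\zeta=\partial_\varsigma x$ solves the variational equation with forcing $d=\lambda G\,\partial_wv\,(\upsilon'-\upsilon)$. The field $\partial_wv$ is continuous and vanishes outside $S_M$. After enlarging $c$, we thus have $F(x,d)\le c\kappa\lambda\|\upsilon-\upsilon'\|_\infty$. Lemma~\ref{lem:diff} and~\eqref{eq:contract} yield
\[
F\big(x(t,\varsigma),\zeta(t,\varsigma)\big)\le e^{-\kappa\lambda t}F\big(a(\varsigma),\partial_\varsigma a(\varsigma)\big)+c\|\upsilon-\upsilon'\|_\infty .
\]
Integrating in $\varsigma$ and taking the infimum over paths proves~\eqref{eq:main}. With~\eqref{eq:compare} it gives~\eqref{eq:maind}.

For (iii), let $x(t,\varsigma)$ solve $\dot x=\varsigma E+\lambda Gv(x,w)$ with $x(0,\varsigma)=\psi(w)$. Each $\varsigma E$ obeys the bounds assumed for $E$, so~\eqref{eq:contract} applies and these solutions stay in $S_M$. For $\varsigma=0$ the solution is constant. The forcing is now $d=E$, and $F(x,E)\le c\kappa\bar E$ on $S_M$ after enlarging $c$ once more. The same integration shows that $\dd_*(x(t,1),\psi(w))\le c\bar E/\lambda$. Together with~\eqref{eq:main}, this proves (iii).

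\emph{Step 6: proof of (iv).} In this step, constants $C$ may depend on $\lambda$, but not on the trajectory. Let $H:=h/\|x-x_c\|$, so that $H=1/V$ on $S\setminus S_M$. This function is $C^2$ near the compact closure of $S\setminus S_M$, and there $(x-x_c)^\top\nabla H=-\phi/\|x-x_c\|<0$. Hence $\nn=-\nabla H/\|\nabla H\|$ has a bounded derivative on $S\setminus S_M$, and $X$ and $DX$ are bounded there. By~\eqref{eq:inv}, $\dot H\ge\alpha$ on this set for some $\alpha>0$. So every trajectory enters $S_M$ within time $1/(\alpha M)$.

With $\hat x:=(x-x_c)/\|x-x_c\|$, we have $\chi=\hat x/H$ and
\[
\|J\zeta\|^2=\|D\hat x\,\zeta\|^2/H^2+|\nabla H^\top\zeta|^2/H^4 .
\]
Since $\hat x^\top\nabla H$ is bounded away from zero, $\|\zeta\|\le C(\|D\hat x\,\zeta\|+|\nabla H^\top\zeta|)$. As $H\le1/M$, it follows that on $S\setminus S_M$ the quantity $\|J\zeta\|$ is uniformly comparable to
\[
\|\zeta\|/H+|\nabla H^\top\zeta|/H^2 .
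\]
Let $\zeta$ solve the unforced variational equation, and let the subscript $0$ denote initial values. Until the entry time, $\|\zeta\|\le C\|\zeta_0\|$ by Gr\"onwall's inequality, and therefore $|\frac d{dt}\nabla H^\top\zeta|\le C\|\zeta_0\|$. Since $H\ge H_0+\alpha t$,
\[
\frac{|\nabla H^\top\zeta|}{H^2}\le\frac{|\nabla H_0^\top\zeta_0|}{H_0^2}+\frac{Ct\|\zeta_0\|}{(H_0+\alpha t)^2}\le\frac{|\nabla H_0^\top\zeta_0|}{H_0^2}+\frac{C\|\zeta_0\|}{\alpha H_0}.
\]
Thus $\|J\zeta\|\le C\|J_0\zeta_0\|$ up to the entry time. Afterwards $F$ decays at rate $\kappa\lambda$, and it is comparable to $\|J\zeta\|$ on $S_M$. Because the entry time is uniformly bounded, $\|J\zeta\|\le Ce^{-\kappa\lambda t}\|J_0\zeta_0\|$ for all initial states and all $t\ge0$. Integration along the segment from $\chi(a)$ to $\chi(a')$ gives $\dd(x_{a\upsilon}(t),x_{a'\upsilon}(t))\le Ce^{-\kappa\lambda t}\dd(a,a')$. Finally, $\dd(x_{a'\upsilon}(t),x_{a'\upsilon'}(t))\le c\|\upsilon-\upsilon'\|_\infty$ by~\eqref{eq:main}, and the triangle inequality completes the proof.
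\end{proof}

Combining the theorem with Section~\ref{sec:gp} gives the learning guarantee.

\begin{corollary}
Let Assumptions~\ref{ass:set} and~\ref{ass:gp} hold, and let $0<\bar\upsilon<M$. With probability at least $(1-\epsilon)^n$, the following implication is true: if $\Delta_N<1/2$ in~\eqref{eq:DeltaN}, then the law~\eqref{eq:law}, designed with $\Delta=\Delta_N$ and the bounds of Section~\ref{sec:gp}, has all the properties in Theorem~\ref{thm:main}.
\end{corollary}

Under the hypotheses of~\cite[Theorem~5.2]{source}, take $\hat g=g$ and $\Delta=0$, and let $\bar E$ and $L_E$ be the bounds on $f-\mu$ and its derivative derived there. Parts (i) and (ii) with $R=M$ then give, for our feedback, the invariance and $\delta$-ISS asserted in that theorem, with the same probability.

The topological hypothesis cannot be weakened. Suppose that, for the nominal plant and a constant input, some $C^1$ feedback makes an open set $S$ invariant, has an equilibrium in $S$, and gives $\delta$-ISS on $S$ in a metric inducing the usual topology. Then $S$ is the domain of attraction of an asymptotically stable equilibrium. By Wilson's theorem~\cite{wilson}, such a domain is diffeomorphic to $\R^n$.

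\section{Case Studies}

Both studies below are analytical.

\subsection{Van der Pol and Lotka--Volterra Systems}

The two examples in~\cite{source} satisfy the hypothesis of Theorem~\ref{thm:main}(iv). For the five-lobed safe set of the Van der Pol oscillator, \cite{source} shows that $\phi\ge1$ on $S$, and this extends to $\bar S$ by continuity. For the Lotka--Volterra system, $h$ is concave, so $\phi\ge h(x_c)>0$ everywhere.

In both examples, \eqref{eq:law} therefore gives $\delta$-ISS with respect to $\dd$ on the entire safe set, with bounded input. This remains true when the nominal input matrix $\hat g$ is replaced by $G\hat g$, for any $C^1$ matrix $G$ with $\|G-\I\|\le\Delta<1/2$ and a known bound on $\|DG\|$. For instance, the two actuators of the Lotka--Volterra system may have unknown state-dependent efficiencies between $0.51$ and $1.49$, with any known bound on their gradients.

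\subsection{A Rapidly Varying Input Matrix}

Let $f=\mu=0$ and $\hat g=\I$, so that $G=g$. In our normalization of the external input, the law of~\cite{source} is
\begin{equation}\label{eq:old}
u=\lambda J^{-1}(\upsilon-\chi)-\lambda_dJ^\top\chi .
\end{equation}
Its gain conditions imply $\lambda>\lambda_dL_N$, where $L_N:=\max_{\bar\B_M}\|D((JJ^\top\chi)\circ\psi)\|$. Part (a) below uses an unstable forced periodic orbit, an idea also used in~\cite{duvall}.

\begin{proposition}\label{prop:fail}
Let Assumption~\ref{ass:set} hold with $n\ge2$, and let $0<\bar\upsilon<M$ and $\Delta>0$.
\begin{enumerate}[(a)]
\item There is a $C^1$ matrix $g$, with $\|g-\I\|\le\Delta$ and bounded derivative, such that~\eqref{eq:old} does not make $\dot x=g(x)u$ $\delta$-ISS on $S_M$ with respect to $\dd$ for any $\lambda_d\ge0$ and $\lambda>\lambda_dL_N$.
\item If $L_G$ is large enough, no $C^1$ static feedback has the following property: for every $C^1$ matrix $g$ with $\|g-\I\|\le\Delta$ and $\|Dg\|\le L_G$, there is $\kappa>0$ such that $\dd(x_{a\upsilon}(t),x_{a'\upsilon}(t))\le e^{-\kappa t}\dd(a,a')$ for all $a,a'\in S_M$, all admissible $\upsilon$ and all $t\ge0$.
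\end{enumerate}
\end{proposition}

\begin{proof}
We work in the coordinates $z=\chi(x)$ and prescribe $\tilde G:=JgJ^{-1}$. On $\bar\B_M$ we take $\tilde G=\I+\alpha A(z)$ with $\|A\|\le1$, and we multiply $A$ by a fixed smooth cutoff outside this ball. For a small $\alpha\in(0,1]$, independent of $A$, this gives $\|g-\I\|\le\Delta$ and $\|Dg\|\le C(1+\sup\|DA\|)$.

(a) After rescaling time by $\lambda$, the closed loop is $\dot z=\tilde G(z)(\upsilon-Q(z))$, where $Q(0)=0$ and $\|DQ\|\le2$ on $\bar\B_M$. Put $A=\cos(\varpi z_2)\ee_2\ee_1^\top$ with $\varpi\ge4/\bar\upsilon$, and
\[
z^*(t):=\tfrac{\bar\upsilon}4\sin t\;\ee_1-\varpi^{-1}\cos t\;\ee_2 .
\]
This curve is the solution for the input $\upsilon=Q(z^*)+\tilde G(z^*)^{-1}\dot z^*$. The input is admissible, because $\|z^*\|,\|\dot z^*\|\le\bar\upsilon/4$ and $\|\tilde G^{-1}\|\le2$. The first component of $\upsilon-Q(z^*)$ is $\dot z_1^*$. So the divergence of the vector field along $z^*$ is
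\[
-\operatorname{tr}(\tilde G\,DQ)+\tfrac14\alpha\varpi\bar\upsilon\cos t\,\sin(\cos t).
\]
Its mean over a period is at least $-4n+\alpha\varpi\bar\upsilon/12$. Choose $\varpi$, independently of the gains, so that this exceeds $1$.

If the system were $\delta$-ISS, all solutions from a small ball about $z^*(0)$ would stay so close to $z^*$ that their divergences differ from the one above by less than $1/2$. By Liouville's formula, the volume of the transported ball would tend to infinity. This contradicts its boundedness.

(b) Suppose that such a feedback $p$ exists. Fix a constant input $w$, and let $X:=(Jp(\cdot,w))\circ\psi$. The case $g=\I$ shows that $X$ has at most one zero in $\B_M$. For every permitted $g$, the estimate implies $\zeta^\top D(\tilde GX)\zeta\le0$ on $\B_M$.

Fix $\varpi$ with $(n-1)\alpha\varpi>n/M$. Given a unit vector $\zeta$ and $z_0\in\B_M$ with $X(z_0)\ne0$, take
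\[
A(z)=\sin\big(\varpi\zeta^\top(z-z_0)\big)\,\zeta X(z_0)^\top/\|X(z_0)\|.
\]
This is permitted once $L_G\ge C(1+\varpi)$. It gives $\zeta^\top DX\,\zeta\le-\alpha\varpi\|X\|$ at $z_0$, and hence on all of $\B_M$ by continuity. For $\varsigma>0$, the field $X_\varsigma:=X/\sqrt{\|X\|^2+\varsigma}$ therefore satisfies
\[
\operatorname{div}X_\varsigma=\frac{\operatorname{tr}\big((\I-X_\varsigma X_\varsigma^\top)DX\big)}{\sqrt{\|X\|^2+\varsigma}}\le-(n-1)\alpha\varpi\|X_\varsigma\|.
\]
Apply the divergence theorem on $\B_M$, use $\|X_\varsigma\|\le1$, and let $\varsigma\to0$. We obtain $(n-1)\alpha\varpi\le n/M$, a contradiction.
\end{proof}

Part (b) shows that an overshoot factor in~\eqref{eq:maind} is in general unavoidable once $g$ is uncertain. Table~\ref{tab} summarizes the comparison.

\begin{table}[h]
\centering\small
\caption{Scope of the two theorems. Both assume full actuation.}\label{tab}
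\begin{tabular}{llll}
\toprule
&Input matrix&Bounded safe set&Region of $\delta$-ISS\\
\midrule
\cite[Theorem~5.2]{source}&known&satisfies~\eqref{eq:radial}&$S_M$ for $\dd$\\
Theorem~\ref{thm:main}(ii)&relative error $<1/2$&diffeomorphic to $\R^n$&$S$ for $\dd_*$; each $S_R$, $R\ge M$, for $\dd$\\
Theorem~\ref{thm:main}(iv)&relative error $<1/2$&\eqref{eq:radial}, with $\phi>0$ on $\bar S$&$S$ for $\dd$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

For fully actuated systems with known $C^1$ bounds on the model errors, a relative accuracy better than $1/2$ in the input matrix suffices for safe, offset-free incremental stabilization by bounded static feedback. This holds on the whole of any bounded open set diffeomorphic to $\R^n$, in a complete metric. The constants are conservative: the certified $\kappa$ is exponentially small in $1/\tau$, so the gain in~\eqref{eq:gain}, and with it the input bound, can be very large. We do not know whether $1/2$ is optimal. Some threshold is needed, since $\Delta=1$ allows $g=0$.

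\appendix
\section{Proof of Lemma~\ref{lem:geo}}\label{app}

\begin{proof}
Fix $\bar\upsilon<M_0<M_1<M_2<M$. A sufficiently $C^1$-small perturbation of $\chi$, supported in the interior of $S_M$, is again a diffeomorphism onto $\R^n$ and has the same set $S_M$. By mollification we may thus assume that $\chi$ is $C^\infty$ on $\Omega:=\{\|\chi\|<M_2\}$. We keep the original set $K$, which lies in $\{\|\chi\|<M_0\}$.

Call a continuous $V:S\to[0,\infty)$ \emph{round with centre $x_0$} if:
\begin{enumerate}[(a)]
\item $V=\|\chi\|$ outside a compact subset of $\{\|\chi\|<M_1\}$, and $V<M_1$ on $\{\|\chi\|<M_1\}$;
\item on $\Omega\setminus\{x_0\}$, $V$ is positive and $C^\infty$, and it has no critical point;
\item $V(x)=\|x-x_0\|$ near $x_0$.
\end{enumerate}
For such a function, the flow of $\nabla V/\|\nabla V\|^2$ carries level sets to level sets. The gradient line through $x\in\Omega\setminus\{x_0\}$ thus leaves $x_0$ along a ray, whose unit direction we call $\vartheta(x)$. The map $V\vartheta$ equals $x-x_0$ near $x_0$. It is a smooth diffeomorphism from $\Omega$ onto $\B_{M_2}$ that sends gradient lines to rays. We use two operations.

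\emph{Rounding.} Suppose that $V$ satisfies (a) and (b), and that near $x_0$ it equals $\|\Phi\|$ for a smooth local diffeomorphism $\Phi$ with $\Phi(x_0)=0$. Then $V$ can be made round by a change within an arbitrarily small sublevel set, which remains a sublevel set.

Indeed, $(x-x_0)^\top\nabla V>0$ on $\{0<V\le3t_0\}$ for small $t_0$. Let $\alpha_1$ be smooth, zero on $[0,t_0]$, of positive derivative on $(t_0,\infty)$, and the identity on $[2t_0,\infty)$. Let $\alpha_2\ge0$ be smooth, equal to $1$ on $[0,2t_0]$ and to $0$ on $[5t_0/2,\infty)$. Consider
\[
\alpha_1(V)+\varsigma\,\alpha_2(V)\|x-x_0\|,\qquad\varsigma>0 .
\]
This function has positive radial derivative on $\{0<V\le2t_0\}$. For small $\varsigma$, it has no critical point on $\{2t_0\le V\le3t_0\}$, and it is less than $3t_0$ on $\{V<3t_0\}$. Compose it with an increasing diffeomorphism of $[0,\infty)$ that equals $t/\varsigma$ near $0$ and $t$ on $[3t_0,\infty)$. The result is round.

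\emph{Moving spheres.} Let $\ee$ be a unit vector. Let $\gamma:[0,\infty)\to\R$ be smooth, constant near $0$ and zero on $[t_1,\infty)$, with $\sup|\gamma'|<1$. For each $z\in\R^n$, the equation $t=\|z-\gamma(t)\ee\|$ has a unique solution $t=\varrho(z)$, by the contraction principle. By the implicit function theorem, $\varrho$ is smooth away from $\gamma(0)\ee$, and its gradient is a positive multiple of $z-\gamma(\varrho(z))\ee$. It equals the distance to $\gamma(0)\ee$ near that point, and it equals $\|z\|$ for $\|z\|\ge t_1$. Also $\varrho<t_1$ on $\B_{t_1}$.

\emph{Step 1: a gradient line that misses $K$.} Round $\|\chi\|$ below the level $M_0$ to obtain $V_1$, and let $\Phi:=V_1\vartheta_1$. Then $\Phi(K)\subset\B_{M_0}$. Take a nonincreasing $\gamma$ with $\gamma(0)=M_0<t_1<M_1$, and put $V_2:=\varrho\circ\Phi$ on $\Omega$ and $V_2:=V_1$ elsewhere. Its zero $\Phi^{-1}(M_0\ee)$ is not in $K$.

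On the segment $\{t\ee:M_0<t<M_2\}$, the differentials of $\varrho$ and of $\|z\|$ are positive multiples of each other. The preimage of this segment under $\Phi$ is a gradient line of $V_1$, hence also of $V_2$, and it misses $K$. Round $V_2$ within a sublevel set disjoint from $K$ to obtain $V_3$. One entire gradient line of $V_3$ in $\Omega$ still misses $K$. So the compact set $\vartheta_3(K)$ omits a direction, which we now call $-\ee$.

\emph{Step 2: a thin bundle.} Let $x_0$ be the centre of $V_3$. Choose a new $t_1$ so that the ball of radius $2t_1$ about $x_0$ misses $K$ and $V_3=\|x-x_0\|$ on it. In this ball replace $V_3$ by $\varrho(x-x_0)$, for a new $\gamma$ with $0\le\gamma'\le1/2$. The result $V$ is round.

Write a gradient line of $V$ in this ball as $x_0+\gamma(t)\ee+t\vartheta(t)$, with $\|\vartheta(t)\|=1$. Its tangent $\gamma'\ee+\vartheta+t\vartheta'$ is parallel to $\vartheta$, so
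\[
\frac{d}{dt}\,\ee^\top\vartheta=-\frac{\gamma'(t)}t\big(1-(\ee^\top\vartheta)^2\big).
\]
The integral $\int_0^{t_1}\gamma'(t)t^{-1}dt$ can be made arbitrarily large. For lines through $K$, the value $\ee^\top\vartheta(t_1)$ is bounded away from $-1$, independently of $\gamma$. Integrating from $t_1$ down to $0$, we can therefore make $\vartheta(K)$ lie in a spherical cap about $\ee$ of any prescribed radius. After a rigid motion, the centre of $V$ is $0$ and $\ee=\ee_n$. Property (i) holds. The radius of the cap is fixed in the next step, in terms of $\varepsilon$ only.

\emph{Step 3: straightening the bundle near the root.} Let $\alpha_3$ be smooth and nondecreasing, with $\alpha_3=0$ on $(-\infty,3]$ and $\alpha_3=1$ on $[4,\infty)$. On $\R^n$ define
\[
Y_0(x):=x_n+\alpha_3(x_n)(\|x\|-x_n).
\]
Its gradient is a nonzero combination of $\ee_n$ and $x$ with nonnegative coefficients. Consider its ascending gradient lines from the disc $\{x_n=0,\ \|x\|<\varepsilon\}$. They are vertical until $x_n=3$. Along them $\|x\|$ increases without bound, and the angle between $x$ and $\ee_n$ does not increase. For $\|x\|\ge3$ this angle is at most $\arcsin(\varepsilon/3)\le\varepsilon$, and so is the angle between $\nabla Y_0$ and $x$. For $\|x\|\ge5$ we have $x_n>4$, so $Y_0=\|x\|$ and the lines are rays. By transversality, their directions form an open neighbourhood of $\ee_n$ in the sphere, which depends only on $\varepsilon$. We carry out Step~2 so that this neighbourhood contains $\vartheta(K)$.

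Choose $r\le r_0$ so small that $6r<M_1$, $\{V<6r\}=\B_{6r}$, $V=\|x\|$ on this ball, and the ball misses $K$. Scale the lines above by $r$, and beyond $\B_{5r}$ continue them as gradient lines of $V$ through $\Omega$. With their initial points removed, they fill an open tube that contains $K$. Let $O$ be the union of this tube and $\B_{3r}$.

Set $Y(x):=rY_0(x/r)$ on $O\cap\B_{6r}$ and $Y:=V$ on $O\setminus\bar\B_{5r}$. The two definitions agree on the overlap. Let $\xi$ be the first $n-1$ coordinates on $\B_{3r}$, and extend it to be constant along the lines. This is consistent, because the lines are vertical in $\B_{3r}$ and never return to that ball. The flow of $\nabla Y/\|\nabla Y\|^2$ shows that $(\xi,Y)$ is a diffeomorphism from the tube onto $\{\|\xi\|<\varepsilon r\}\times(0,M_2)$, and that $\ker D\xi=\R\nabla Y$. Properties (ii) and (iii) and the bounds on $K$ in (iv) follow. Finally, $Z$ is the image of the compact set $\xi(K)\times[0,M_1]$ under this flow, so it is compact.
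\end{proof}

\end{document}
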